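# Adapting to Measurement Error: A Staircase of Minimax Rates for Monotone Nonparametric Regression with a Discrete Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax rate for estimating a strictly monotone structural function of one mismeasured regressor, at every magnitude $\sigma$ of the measurement error. Given the true regressor, the error has mean zero, obeys a moment bound, and is unrelated to the instrument and the mean outcome. Its law is otherwise unknown and may depend arbitrarily on the true regressor. The instrument takes $K$ values and has a monotone first stage satisfying a rank condition. The structural function and the first stage each have at least $K$ derivatives. When the first stage is no smoother than the structural function, the rate is a staircase in $\sigma$ whose plateaus are the nonparametric instrumental variables rates with degrees of ill-posedness $0,1,\dots,K-1$. When the first stage is sufficiently smooth and $K$ equals the smoothness of the structural function, the error-free rate survives until $\sigma$ reaches the optimal bandwidth. Given the smoothness indices and regularity bounds, one minimum distance estimator attains the rate for all $\sigma$, without knowing $\sigma$ and without logarithmic loss.

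**Keywords:** Endogeneity, Nonclassical measurement error, Instrumental variables, Adaptive estimation, Minimax rates.

**JEL classification codes:** C13, C14, C26.

## 1 Introduction

The statistical cost of endogeneity depends on how much endogeneity there is. Xie (2026) makes this precise in the nonparametric instrumental variables (NPIV) model. As endogeneity grows, the minimax mean squared error (MSE) stays at the regression rate, then rises, and finally settles at the NPIV rate. The degree of ill-posedness that fixes the last rate is assumed separately from the magnitude of endogeneity.

That analysis does not reach one of the main sources of endogeneity, measurement error. When the structural function is nonlinear, a mismeasured regressor generally invalidates the NPIV moment condition (Amemiya, 1985). Hu and Schennach (2008) show that an instrument can still identify the function, even when the law of the error depends on the true value. To our knowledge, no minimax theory describes how accuracy in this setting depends on the size of the error.

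This paper gives such a theory for a scalar regressor and a strictly monotone structural function with $s\ge2$ derivatives. The measurement is conditionally unbiased, and the error has size at most $\sigma$ in a conditional moment sense. We impose no smoothness, symmetry or invertibility on its law. The instrument takes $K$ values, and its first stage is monotone, has $r$ derivatives and satisfies a rank condition. For $K\le\min\{s,r\}$ and $m=\max\{s,r\}$, we prove that the minimax MSE has the exact order

$$
R(n,\sigma)=n^{-\frac{2s}{2s+1}}+\sigma^{2s}+\min_{1\le k\le K}\Big\{n^{-\frac{2m}{2m+2k-1}}+\sigma^{\frac{2m(k+1)}{m+k}}\Big\},
\tag{1.1}
$$

uniformly over $\sigma\in[0,1]$.

The first implication is that the magnitude of the error determines the degree of ill-posedness. When $r\le s$, the rate passes through $2K$ regimes as $\sigma$ increases. It has $K$ plateaus, at the NPIV rates $n^{-2s/(2s+2j+1)}$ for $j=0,\dots,K-1$, and it rises as a power of $\sigma$ after each. No assumption on the spectrum of an operator is made.

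The second implication concerns how much error can be tolerated. If $K=s$ and $r\ge s(2s-1)$, then (1.1) reduces to its first two terms. The error-free rate is then attainable for all $\sigma\lesssim n^{-1/(2s+1)}$. In the worst case, a researcher who knew the error law could do no better.

We then construct an estimator that attains (1.1) without knowing $\sigma$. It selects the smallest magnitude of error compatible with the data. Under additional smoothness of the structural function and the latent density, we also show that smooth linear functionals have minimax MSE of order $n^{-1}+\sigma^{2K+2}$. Our estimators use the smoothness indices and regularity bounds, and they optimize over an infinite-dimensional set. We do not provide an efficient algorithm.

**Related literature.** Indexing minimax risk by the magnitude of endogeneity, and adapting to that magnitude, are ideas taken from Xie (2026). Our model and the NPIV model are not nested. The plateau rates coincide with those of Stone (1982), Hall and Horowitz (2005) and Chen and Reiss (2011).

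The closest work on measurement error is Evdokimov and Zeleneev (2024). They allow nonclassical errors and discrete instruments, and use the instrument to remove the leading small-error bias under smoothness conditions on the error law. Evdokimov and Zeleneev (2023) develop higher-order corrections for models with a finite-dimensional parameter. Small-error expansions appear earlier in Chesher (1991), and Delaigle (2008) studies deconvolution with shrinking error variance. The idea of learning moments of the error from an instrument comes from this literature and from Hausman, Newey, Ichimura and Powell (1991). We add nonparametric corrections of every order up to $K$ for unrestricted error laws, matching lower bounds, and adaptation. Fixed classical errors are treated by Fan and Truong (1993) when their law is known, and by Schennach (2007) with an instrument.

Our methods also have precedents. Multiscale minimum distance estimation follows Nemirovski (2000). Selecting the least complex model that fits is the approach of Donoho (1988) and of the discrepancy principle, which Tan and Syrgkanis (2026) apply to conditional moment models. The lower bound matches moments, in the spirit of Lepski, Nemirovski and Spokoiny (1999).

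**Outline.** Section 2 presents the model and its bias-variance trade-off. Section 3 describes the rate. Section 4 gives the lower bound and a matching stability inequality. Section 5 treats adaptive estimation, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Set-up and Motivation

### 2.1 Setting

We observe $n$ independent copies of $(Y,X,Z)$. Here $Y$ is a real outcome, $X$ is a measurement of a latent regressor $X^*\in[0,1]$, and $Z\in\{1,\dots,K\}$ is an instrument. The target is the structural function $h$ in the next assumption.

**Assumption 2.1 (Exclusion and unbiased measurement).** *For functions $h$ and $\beta=(\beta_1,\dots,\beta_K)^\top$,*

$$
E[Y\mid X^*,X,Z]=h(X^*),\qquad P(Z=z\mid X^*,X)=\beta_z(X^*),\qquad E[X\mid X^*]=X^*.
$$

The error may be heteroskedastic or skewed, and its law may jump as $X^*$ varies. The measurement may also be discrete, as under unbiased random rounding.

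Fix integers $s\ge2$ and $r$ with $K\le\min\{s,r\}$, and a constant $L\ge2$. Write $\pi(x)=\sum_z z\beta_z(x)=E[Z\mid X^*=x]$.

**Assumption 2.2 (Regularity and relevance).**

*(i) The density of $X^*$ lies between $1/L$ and $L$ on $[0,1]$, and $E[e^{|Y|/L}\mid X^*,X,Z]\le2$.*

*(ii) $\|h\|_{C^s}\le L$ and $|h'|\ge1/L$.*

*(iii) $\|\beta_z\|_{C^r}\le L$ for each $z$, and $|\pi'|\ge1/L$. For every $x$, the matrix $(\beta(x),\beta'(x),\dots,\beta^{(K-1)}(x))$ has smallest singular value at least $1/L$.*

We allow $K=1$, meaning that there is no instrument. In that case we drop (iii) and set $r=s$. For a binary instrument, the relevance conditions in (iii) say only that $P(Z=2\mid X^*=x)$ has slope bounded away from zero. Our upper bounds apply to a richer instrument whenever it can be grouped into $K$ categories satisfying (iii).

**Example 2.1.** Suppose $X^*$ is a true price, $X$ a reported price, and $Z$ a tax regime. Given $Z=z$, let $X^*$ be normal truncated to $[0,1]$, with a common scale and a location strictly increasing in $z$. Then $\beta_z(x)$ is proportional to $\exp(a_z+b_zx)$ with $b_1<\dots<b_K$. The determinant in (iii) is a positive multiple of a Vandermonde determinant, and $\pi'(x)=\operatorname{Cov}(Z,b_Z\mid X^*=x)>0$. So (iii) holds for every $r$, with a suitable $L$. ■

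**Notation.** The norm $\|v\|_{C^k}$ is the largest supremum norm among $v,\dots,v^{(k)}$, and $\|v\|_2$ is the Lebesgue $L^2$ norm on the domain of $v$. We write $a\wedge b=\min\{a,b\}$, $m=\max\{s,r\}$ and $\underline m=s\wedge r$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(s,r,K,L)$.

### 2.2 The Trade-off Between Bias and Ill-posedness

Neither least squares nor NPIV targets $h$. Least squares estimates $E[h(X^*)\mid X=x]$. For NPIV, take $h(x)=x+x^2$ and an error with constant conditional variance $v$. Then $E[Y-h(X)\mid Z]=-v$.

The following heuristic explains (1.1). Let $D=X^*-X$. Unbiased measurement gives $E[D\,u(X^*)]=0$ for every test function $u$. Expanding around $X$,

$$
0=\sum_{j=1}^{k}\frac{E[u^{(j-1)}(X)D^j]}{(j-1)!}+O\big(\sigma^{k+1}\|u^{(k)}\|_\infty\big).
\tag{2.1}
$$

Each power of $D$ has an observable proxy. Given $(X^*,X)$, the residual $Y-h(X)$ has mean close to $h'(X)D$. By the rank condition, a suitable function of $(X,Z)$ has mean close to $D^{j-1}/h'(X)$, provided $j\le K$. The product of the two stands in for $D^j$.

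The $j$th term of (2.1) differentiates the test function $j-1$ times. At frequency $\omega$, this multiplies sampling noise by $\omega^{j-1}$. Stopping at order $k$ therefore suggests an error of size

$$
\omega^{-m}+\omega^{k-1}\sqrt{\omega/n}+\omega^k\sigma^{k+1}.
\tag{2.2}
$$

Each further correction multiplies the bias by $\omega\sigma$ and adds one degree of ill-posedness.

The exponent $m$ appears because (2.1) serves to fix the scale on which $X^*$ is measured. A distortion of that scale changes both $h$ and $\pi$, so it must be as smooth as the smoother of the two.

## 3 Framework and Overview of Results

For $\sigma\in[0,1]$, let $\mathcal F(\sigma)$ be the set of laws $F$ of $(Y,X,Z,X^*)$ that satisfy Assumptions 2.1 and 2.2 and

$$
E\big[|X-X^*|^{K+2}\mid X^*\big]\le\sigma^{K+2}.
\tag{3.1}
$$

Write $h_F$ for the structural function of $F$. The classes increase with $\sigma$, and $\mathcal F(0)$ is an ordinary regression model. All bounds are uniform in $\sigma$, so $\sigma$ may vary with $n$.

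To see the shape of (1.1), define

$$
P_j=n^{-\frac{2m}{2m+2j+1}}\quad(0\le j<K),\qquad B_j=\sigma^{\frac{2m(j+1)}{m+j}}\quad(1\le j\le K),
$$

and put $P_K=B_0=\infty$. The $P_j$ increase with $j$ and the $B_j$ decrease. Hence

$$
\min_{1\le k\le K}\max\{P_{k-1},B_k\}=\max_{0\le j\le K}(P_j\wedge B_j).
\tag{3.2}
$$

Indeed, $P_j\wedge B_j$ is at most $P_{k-1}$ if $j<k$ and at most $B_k$ if $j\ge k$. Equality is attained at the first $k$ with $B_k\le P_k$.

The left side of (3.2) chooses the best order of correction, and the right side chooses the hardest subproblem. For example, $s=r=4$, $K=3$ and $\sigma=n^{-a}$ give six regimes.

| Range of $a$ | Minimax MSE | Regime |
|---|---|---|
| $a\ge5/18$ | $n^{-8/9}$ | regression rate |
| $5/22\le a\le5/18$ | $\sigma^{16/5}$ | first rise |
| $2/11\le a\le5/22$ | $n^{-8/11}$ | ill-posedness of degree 1 |
| $2/13\le a\le2/11$ | $\sigma^{4}$ | second rise |
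| $7/52\le a\le2/13$ | $n^{-8/13}$ | ill-posedness of degree 2 |
| $0\le a\le7/52$ | $\sigma^{32/7}$ | limit of identification |

## 4 Minimax Rate Optimality

### 4.1 Minimax Lower Bound

**Theorem 4.1.** *There is $L_0=L_0(s,r,K)$ such that, for $L\ge L_0$, all $n\ge1$ and all $\sigma\in[0,1]$,*

$$
\inf_{\hat h}\sup_{F\in\mathcal F(\sigma)}E_F\|\hat h-h_F\|_2^2\gtrsim R(n,\sigma).
$$

*This holds even on the subclass where $Y$ is binary, $|X-X^*|\le\sigma$, and $Y,X,Z$ are mutually independent given $X^*$. The lower bound $n^{-2s/(2s+1)}+\sigma^{2s}$ holds even for estimators that are told the joint law of $(X^*,X,Z)$.*

For the $j$th step of the staircase, we build the error from $j+1$ random signs and tilt the law of their product. The tilt distorts the latent scale $\omega^j$ times more than it changes the law of the data.

### 4.2 A Stability Inequality

The upper bound rests on a deterministic fact: two models with similar observable implications have similar structural functions.

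Let $\mathcal D_l$ be the partition of $\mathbb R$ into half-open dyadic intervals of length $2^{-l}$. For a finite signed measure $\nu$ and $\Omega\ge1$, set

$$
\|\nu\|_{(\Omega)}=\sup_{l:\,2^l\ge\Omega}\Big(\sum_{I\in\mathcal D_l}\nu(I)^2\Big)^{1/2}.
$$

Each law $F$ determines the observable measures $\nu^F_{z,a}(A)=E_F[Y^a1\{X\in A,Z=z\}]$, for $a\in\{0,1\}$. Define

$$
d_\Omega(F,F')=\max_{z,a}\|\nu^F_{z,a}-\nu^{F'}_{z,a}\|_{(\Omega)}.
$$

The definition also applies to the empirical law $\mathbb P_n$.

**Theorem 4.2.** *Let $0<\epsilon\le1$ and $1\le\Omega\le\epsilon^{-1/(2m)}$. If $F_0,F_1\in\mathcal F(\sigma)$ and $d_\Omega(F_0,F_1)\le\epsilon$, then*

$$
\|h_{F_1}-h_{F_0}\|_2^2\lesssim R(\epsilon^{-2},\sigma).
$$

Taking $\Omega=1$ and letting $\epsilon\to0$ bounds the identified set. The proof of Theorem 4.1 constructs observationally equivalent models that attain this bound.

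**Corollary 4.1.** *For $L\ge L_0$, the supremum of $\|h_{F_1}-h_{F_0}\|_2$ over pairs in $\mathcal F(\sigma)$ with the same law of $(Y,X,Z)$ is of exact order $\sigma^s+\sigma^{m(K+1)/(m+K)}$.*

## 5 Adaptive Estimation

### 5.1 The Estimator

For $n\ge3$, let

$$
\Omega_n=\log n,\qquad t_n(\sigma)=C_*\sqrt{\frac{1+\sigma\log n}{n}},\qquad \Sigma_n=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\},
$$

where $C_*$ is the constant of Lemma B.2. Let $\hat\sigma$ be the smallest $\sigma\in\Sigma_n$ for which some $F\in\mathcal F(\sigma)$ satisfies

$$
d_{\Omega_n}(\mathbb P_n,F)\le t_n(\sigma).
\tag{5.1}
$$

Choose such a law $\hat F\in\mathcal F(\hat\sigma)$ and set $\hat h=h_{\hat F}$. If no $\sigma$ qualifies, set $\hat h=0$. Here and below, the choices can be made universally measurable by the Jankov–von Neumann selection theorem.

Like the downward adjustment in Xie (2026), this rule guards against overstating the amount of endogeneity. Omitting the coarsest partitions makes the true law satisfy (5.1) with high probability. For small $\sigma$, it does so without a logarithmic inflation of the threshold.

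### 5.2 Adaptation Results

**Theorem 5.1.** *There is $n_0=n_0(s,r,K,L)$ such that, for all $n\ge n_0$ and all $\sigma\in[0,1]$,*

$$
\sup_{F\in\mathcal F(\sigma)}E_F\|\hat h-h_F\|_2^2\lesssim R(n,\sigma).
$$

Theorems 4.1 and 5.1 establish (1.1). Without an instrument, the rate is $n^{-2s/(2s+1)}+\sigma^{4s/(s+1)}$. The regression rate then requires $\sigma\lesssim n^{-(s+1)/(4s+2)}$, which is always below $n^{-1/4}$. An instrument can raise this threshold to the optimal bandwidth.

**Corollary 5.1.** *Let $L\ge L_0$ and $K\le s\wedge r$. The minimax MSE is of order $n^{-2s/(2s+1)}+\sigma^{2s}$, uniformly in $\sigma$, if and only if $K=s$ and $r\ge s(2s-1)$.*

For sufficiency, take $k=s$ in (1.1). For necessity, take $\sigma=n^{-1/(2s+1)}$. Some $k\le K$ must then satisfy both $m(k+1)/(m+k)\ge s$ and $m\ge s(2k-1)$. The first condition forces $k=K=s$, and the second then forces $r\ge s(2s-1)$.

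In Example 2.1, therefore, $s$ tax regimes suffice to attain the worst-case rate of a researcher who knows the error law.

### 5.3 Linear Functionals

Let $\theta(F)=\int_0^1wh_F$ for a fixed nonzero $w\in C_c^\infty(0,1)$. By integration by parts, this includes average derivatives with smooth compactly supported weights. Let $\mathcal F^+(\sigma)$ be the subclass of $\mathcal F(\sigma)$ in which the density $f$ of $X^*$ satisfies $\|f\|_{C^{K+1}}\le L$.

Choose $\tilde\sigma\in[0,1]$ and $\tilde F\in\mathcal F^+(\tilde\sigma)$ to minimize $d_1(\mathbb P_n,\tilde F)+\tilde\sigma^{K+1}$, up to an error of $1/n$.

**Theorem 5.2.** *Let $s\ge K+2$ and $L\ge L_0$. Uniformly in $n$ and $\sigma\in[0,1]$, with constants that may also depend on $w$,*

$$
\inf_{\hat\theta}\sup_{F\in\mathcal F^+(\sigma)}E_F(\hat\theta-\theta(F))^2\asymp n^{-1}+\sigma^{2K+2},
$$

*and $\theta(\tilde F)$ attains this rate. In particular, uniform root-$n$ estimation is possible if and only if $\sigma\lesssim n^{-1/(2K+2)}$.*

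## 6 Conclusion

When endogeneity comes from measurement error of unknown form, the researcher must choose how many orders of the error to correct. Each order uses one more value of the instrument and adds one degree of ill-posedness. For a monotone function of a scalar regressor and $K\le s\wedge r$, this trade-off determines the minimax rate, and that rate is attainable without knowing the size of the error. Efficient computation, adaptation to unknown smoothness, nonmonotone functions and the case $K>s\wedge r$ are not settled here.

## Appendix A Proof of Main Results

### A.1 Proof of Theorem 4.1

Since $P_0\le n^{-2s/(2s+1)}$, identity (3.2) reduces the theorem to three lower bounds. They have orders $n^{-2s/(2s+1)}$, $\sigma^{2s}$, and $P_j\wedge B_j$ for $1\le j\le K$. Only the first is needed when $\sigma=0$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Lemma 2.12 and Theorem 2.12). Split $[0,1]$ into $\omega$ equal cells, and consider laws $F_\vartheta$ indexed by $\vartheta\in\{0,1\}^\omega$. Suppose that:

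- the structural function on cell $l$ depends only on $\vartheta_l$, and its two versions are at squared $L^2$ distance $\gtrsim\alpha^2/\omega$;
- when one coordinate of $\vartheta$ changes, the Kullback–Leibler divergence between the laws of one observation is at most $1/n$.

Then the minimax MSE is $\gtrsim\alpha^2$.

Let $p(t)=(1+t)/3$, and let $\beta^\circ(t)$ be the probability vector of $1+\operatorname{Binomial}(K-1,p(t))$. Its components form a basis of the polynomials of degree below $K$, so their Wronskian is a nonzero constant. Thus $(p,\beta^\circ)$ satisfies Assumption 2.2(ii)–(iii) with strict inequalities when $L_0$ is large. Fix a nonzero $b\in C_c^\infty(1/4,3/4)$ with $|b|\le1$. Below, $c>0$ is a sufficiently small constant, and sums run over $l=0,\dots,\omega-1$.

**Step 1. The regression rate.**

Let $X=X^*$ be uniform. Given $X^*$, draw $Z$ from $\beta^\circ(X^*)$ and, independently, $Y$ from a Bernoulli law with mean $h_\vartheta(X^*)$, where

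$$
h_\vartheta(x)=p(x)+c\,\omega^{-s}\sum_l\vartheta_l\,b(\omega x-l),\qquad\omega=\lceil n^{1/(2s+1)}\rceil.
$$

These laws belong to $\mathcal F(0)$. Neighboring divergences are $O(c^2\omega^{-2s-1})$, so the minimax MSE is $\gtrsim\omega^{-2s}$.

**Step 2. The term $\sigma^{2s}$.**

Let $\omega=\lceil1/\sigma\rceil$. Keep $X^*$ and $Z$ as in Step 1. Independently of $(Y,Z)$ given $X^*$, round $X^*$ at random to an endpoint $X$ of its cell, with $E[X\mid X^*]=X^*$. On each cell, $P(X=x,Z=z\mid X^*=t)$ is then a polynomial in $t$ of degree at most $K$.

The function $b^{(K+1)}$ is orthogonal to all such polynomials. Hence the Bernoulli means

$$
p(x)\qquad\text{and}\qquad p(x)+c\,\omega^{-s}\sum_l b^{(K+1)}(\omega x-l)
$$

give the same law of $(Y,X,Z)$. Both models belong to $\mathcal F(\sigma)$, and their structural functions are at distance $\asymp\sigma^s$.

Within each of Steps 1 and 2, the law of $(X^*,X,Z)$ is fixed. This proves the last assertion of the theorem.

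**Step 3. Construction for the term $P_j\wedge B_j$.**

Fix $1\le j\le K$ and let $\omega=\lceil(P_j\wedge B_j)^{-1/(2m)}\rceil$. We need a lower bound of order $\omega^{-2m}$. Let $c_1\le1/4$ be a small constant. If $\omega\sigma>c_1$, then $\omega^{-2m}\lesssim\sigma^{2s}$ and Step 2 suffices. So assume $\omega\sigma\le c_1$.

Put $N=j+1$, $\delta=\sigma/(2N)$, and

$$
a(x)=\lambda\sum_l\vartheta_l\,b(\omega x-l),\qquad\lambda=c\,\omega^{-m-j}\sigma^{-j-1}.
$$

Because $\omega\ge B_j^{-1/(2m)}$, we have $\lambda\le c\le1/2$. Let $(S,\xi_1,\dots,\xi_N)$ have density

$$
1+\xi_1\cdots\xi_N\;a\Big(t+\delta\sum_i\xi_i\Big)
\tag{A.1}
$$

with respect to the uniform law on $[0,1]\times\{-1,1\}^N$, and set $X=S+\delta\sum_i\xi_i$. Given $(S,\xi)$, draw $Y$ and $Z$ independently, with Bernoulli mean $p(S)$ and probabilities $\beta^\circ(S)$.

Define

$$
\nabla v(t)=\frac{v(t+\delta)-v(t-\delta)}2,\qquad\mathsf Av(t)=\frac{v(t+\delta)+v(t-\delta)}2.
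$$

Averaging (A.1) over the signs shows that $S$ has density $1+\nabla^Na$, which lies in $[1/2,3/2]$ and integrates to one. In the same way,

$$
\phi(t):=E[X-S\mid S=t]=\frac{N\delta\,\mathsf A\nabla^ja(t)}{1+\nabla^Na(t)}.
\tag{A.2}
$$

We take the latent regressor to be $X^*=\Lambda(S)$, where $\Lambda(t)=t+\phi(t)$.

**Step 4. Membership and separation.**

The function $\nabla v$ is $\delta$ times a local average of $v'$. Differentiating (A.2) therefore gives

$$
\|\phi^{(i)}\|_\infty\lesssim\lambda\sigma^{j+1}\omega^{j+i}=c\,\omega^{i-m},\qquad0\le i\le m.
$$

Since $N\delta\le1/(8\omega)$, the function $\phi$ vanishes near the endpoints of each cell. On cell $l$ it depends only on $\vartheta_l$. So $\Lambda$ is a diffeomorphism of each cell onto itself, within $O(c)$ of the identity in $C^m$.

The structural function is $h_\vartheta=p\circ\Lambda^{-1}$ and the first stage is $\beta^\circ\circ\Lambda^{-1}$. Assumption 2.2 holds for small $c$. By construction, $E[X\mid X^*]=X^*$ and $|X-X^*|\le2N\delta=\sigma$. The law therefore belongs to $\mathcal F(\sigma)$.

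Next, $\mathsf A\nabla^ja=\delta^j\{a^{(j)}+O(\lambda\sigma\omega^{j+1})\}$. For small $c_1$, it follows that $|\phi|\gtrsim c\,\omega^{-m}$ on a fixed fraction of each cell with $\vartheta_l=1$. On the other cells $\phi=0$. Since

$$
(h_\vartheta-p)(\Lambda(t))=-\phi(t)/3,
\tag{A.3}
$$

the separation condition holds with $\alpha=c\,\omega^{-m}$.

**Step 5. Divergence.**

Let $g_{yz}(t)=P(Y=y,Z=z\mid S=t)$. This is a polynomial of degree $K$, at least $3^{-K}$ on $[0,1]$. By (A.1), the density of $(Y,X,Z)$ equals its value for $a=0$ plus

$$
(-1)^Na(x)\,\nabla^Ng_{yz}(x).
$$

If $j=K$, then $N>K$ and this term vanishes. All the models are then observationally equivalent.

If $j<K$, the term is $O(\lambda\sigma^{j+1})$, and the densities are bounded below on the support of each bump. The $\chi^2$ divergence between neighbors, which bounds the Kullback–Leibler divergence, is thus

$$
O(\lambda^2\sigma^{2j+2}/\omega)=O(c^2\omega^{-2m-2j-1})=O(c^2/n).
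$$

Assouad's lemma gives the bound $\omega^{-2m}$ in both cases. ■

### A.2 Proof of Theorem 4.2

Write $E_i,h_i,\beta_i,\pi_i$ for the objects belonging to $F_i$, and $\beta_{iz}$ for the components of $\beta_i$. Extend $h_i$ and $\beta_i$ beyond $[0,1]$ by their Taylor polynomials of degrees $s$ and $r$ at the endpoints. For some constant $c_0\in(0,1/2)$, Assumption 2.2(ii)–(iii) then holds on $I_+=[-c_0,1+c_0]$ with $2L$ in place of $L$.

Put

$$
\tau=\sigma+\epsilon^{2/3}.
$$

We may assume that $\tau$ is below any given constant, since otherwise $R(\epsilon^{-2},\sigma)\gtrsim1$.

**Step 1. A preliminary uniform bound.**

We show that $A:=\sup_{[0,1]}|h_1-h_0|\lesssim\tau$. Assume $A>\sigma$. Since second derivatives are bounded, $|h_1'-h_0'|\lesssim\sqrt A$ on $[0,1]$. So there is an interval in $[0,1]$ of length $\ell\asymp\sqrt A$ on which $h_1-h_0$ has constant sign and modulus at least $A/2$. Let $u$ be the tent function of height one on this interval.

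Using $|u(X)-u(X^*)|\le2|X-X^*|/\ell$, we get

$$
E_i[u(X)\{Y-h_0(X)\}]=E_i[u(X^*)(h_i-h_0)(X^*)]+O(A\sigma/\ell+\sigma\ell+\sigma^2/\ell).
$$

The remainder is $O(\sigma\ell)$ because $\sigma<A\asymp\ell^2$. Subtract the two equations and apply Lemma B.1 with $W=\Omega+1/\ell$. This gives

$$
A\ell\lesssim\sigma\ell+\epsilon(1+\Omega\ell)^{1/2}.
$$

Hence $A\lesssim\sigma$, or $A^{3/2}\lesssim\epsilon$, or $A^{5/4}\lesssim\epsilon\Omega^{1/2}\le\epsilon^{7/8}$. In each case $A\lesssim\tau$.

**Step 2. A common latent scale.**

By Step 1, the map $\Phi=h_0^{-1}\circ h_1$ is well defined on $[0,1]$, and

$$
|\Phi(x)-x|\asymp|h_1(x)-h_0(x)|\lesssim\tau.
$$

It is a diffeomorphism onto an interval $J\subset[-c_0/2,1+c_0/2]$ of length at least $1/2$. Both $\Phi$ and $\Phi^{-1}$ have bounded $C^s$ norms.

Set $S=X^*$ under $F_0$ and $S=\Phi(X^*)$ under $F_1$. Let $D=S-X$. On $J$, define

$$
\psi(t)=t-\Phi^{-1}(t),\qquad\gamma=\beta_1\circ\Phi^{-1}-\beta_0,\qquad\Gamma=\|\gamma\|_{L^2(J)}.
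$$

Then $\psi$ is bounded in $C^s$, $\gamma$ is bounded in $C^{\underline m}$, and $\|\psi\|_2\asymp\|h_1-h_0\|_{L^2[0,1]}$.

Under both laws, $S$ has a bounded density,

$$
E_i[Y\mid S,X,Z]=h_0(S),\qquad E_i[|D|^{K+2}\mid S]\lesssim\tau^{K+2}.
$$

Under $F_1$, the density of $S$ is also bounded below on $J$. Given $(S,X)$, the probability vector of $Z$ is $\beta_0(S)$ under $F_0$ and $\beta_0(S)+\gamma(S)$ under $F_1$. Finally,

$$
E_0[D\mid S]=0,\qquad E_1[D\mid S]=\psi(S).
\tag{A.4}
$$

For $1\le\omega\le1/\tau$, say that $u:\mathbb R\to\mathbb R$ has *size* $(e,\omega)$ if it is Lipschitz, is supported in $I_+$, and satisfies $\|u\|_2\le e$ and $\|u'\|_2\le e\omega$. Multiplication by a bounded Lipschitz function changes $e$ only by a constant factor.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$. For $t$ between $S$ and $X$,

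$$
|u(t)-u(S)|\le|D|\,(\mathcal Mu')(S).
\tag{A.5}
$$

Let $u$ have size $(e,\omega)$. Conditioning on $S$ and applying the Cauchy–Schwarz inequality gives, for $1\le l\le K+1$ and any function $g$,

$$
E_i\Big[\sup_{t\text{ between }S,X}|u(t)|\;|D|^l\,|g(S)|\Big]\lesssim e\,\tau^l\,\{E_i\,g(S)^2\}^{1/2}.
\tag{A.6}
$$

This bound does not require $X$ to have a density.

**Step 3. Observable proxies for powers of $D$.**

For $1\le j\le K$, we construct a bounded Lipschitz map $q_j:I_+\to\mathbb R^K$ such that, whenever $x,x+v\in I_+$,

$$
q_j(x)^\top\beta_0(x+v)\,\{h_0(x+v)-h_0(x)\}=v^j+O(|v|^{K+1}+|v|^{s+j-1}).
\tag{A.7}
$$

Taylor's theorem gives $h_0(x+v)-h_0(x)=vH_x(v)+O(|v|^s)$. Here $H_x$ is a polynomial of degree at most $s-2$ with coefficients Lipschitz in $x$, and $|H_x(0)|\ge1/(2L)$. Let $Q_{x,j}$ be the Taylor polynomial of degree $K-1$ at zero of $v^{j-1}/H_x(v)$. By the rank condition, there is a unique $q_j(x)$ with

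$$
\sum_{i=0}^{K-1}q_j(x)^\top\beta_0^{(i)}(x)\frac{v^i}{i!}=Q_{x,j}(v).
$$

It is Lipschitz in $x$ because $r\ge K$. We now have

$$
q_j(x)^\top\beta_0(x+v)=Q_{x,j}(v)+O(|v|^K),\qquad Q_{x,j}(v)H_x(v)=v^{j-1}+O(|v|^K),
$$

and $Q_{x,j}(v)=O(|v|^{j-1})$. Multiplying out proves (A.7). Since $s\ge K$, its remainder is $O(|v|^{K+1})$ for $j\ge2$ and $O(|v|^{s\wedge(K+1)})$ for $j=1$.

Let $u$ have size $(e,\omega)$. Consider the observable variable

$$
G=u(X)\,q_{j,Z}(X)\{Y-h_0(X)\},
$$

where $q_{j,z}$ is the $z$th component of $q_j$. Lemma B.1 with $W=\omega+\Omega$ gives $|(E_1-E_0)G|\lesssim e\epsilon(\omega+\Omega)^{1/2}$.

Condition on $(S,X)$ and use (A.6) and (A.7). Then $E_iG$ equals $E_i[u(X)D^j]$ up to the contribution of the remainder in (A.7). Under $F_1$ there is one further term,

$$
E_1\big[u(X)\,q_j(X)^\top\gamma(S)\{h_0(S)-h_0(X)\}\big]=O(e\tau\Gamma).
$$

Therefore

$$
\big|(E_1-E_0)[u(X)D^j]\big|\lesssim e\big\{\epsilon(\omega+\Omega)^{1/2}+\tau^{K+1}+\tau\Gamma+1\{j=1\}\tau^s\big\}.
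\tag{A.8}
$$

**Step 4. The first stages nearly agree on the common scale.**

Let $\kappa=\underline m\wedge(K+1)$, so that $\kappa\ge K$. We claim that

$$
\Gamma\lesssim\epsilon^{\frac{2\underline m}{2\underline m+1}}+\tau^\kappa.
\tag{A.9}
$$

If $K=1$, then $\Gamma=0$. Otherwise fix $z$, let $u$ have size $(e,\omega)$, and consider $G=u(X)[1\{Z=z\}-\beta_{0z}(X)]$. We have

$$
(E_1-E_0)G=E_1[u(X)\gamma_z(S)]+(E_1-E_0)\big[u(X)\{\beta_{0z}(S)-\beta_{0z}(X)\}\big].
$$

Bound the left side by Lemma B.1. In the last term, use

$$
\beta_{0z}(S)-\beta_{0z}(X)=\sum_{j=1}^{\kappa-1}\beta_{0z}^{(j)}(X)\frac{D^j}{j!}+O(|D|^\kappa).
$$

The coefficients are Lipschitz and $\kappa-1\le K$, so (A.8) applies to each summand and (A.6) to the remainder. By (A.5), replacing $u(X)$ by $u(S)$ in the first term costs $O(e\omega\tau\Gamma)$. Thus

$$
|E_1[u(S)\gamma_z(S)]|\lesssim e\{\epsilon(\omega+\Omega)^{1/2}+\tau^\kappa+\omega\tau\Gamma\}.
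$$

For $\omega\ge2/c_0$, let $u$ be the approximation of $\gamma_z$ from Lemma B.3. Then $e\lesssim\Gamma+\omega^{-\underline m}$ and $|u-\gamma_z|\lesssim\omega^{-\underline m}$ on $J$. Summing over $z$,

$$
\Gamma^2\lesssim(\Gamma+\omega^{-\underline m})\big\{\omega^{-\underline m}+\epsilon(\omega+\Omega)^{1/2}+\tau^\kappa+\omega\tau\Gamma\big\}.
$$

So $\Gamma$ is at most a constant times the expression in braces. Take $\omega=\epsilon^{-2/(2\underline m+1)}\wedge(c/\tau)$, with $c$ small enough to absorb the last term. Since $\Omega\le\epsilon^{-2/(2\underline m+1)}$, this proves (A.9).

Apply the inequality $\tau y^{\underline m}\le\tau^{\underline m+1}+y^{\underline m+1}$ with $y=\epsilon^{2/(2\underline m+1)}$. Together with (A.9), it gives

$$
\tau\Gamma\lesssim\tau^{K+1}+\epsilon.
\tag{A.10}
$$

**Step 5. Use of unbiased measurement.**

Let $u\in C^{K+1}(\mathbb R)$ be supported in $I_+$, with $\|u^{(i)}\|_2\le e\omega^i$ for $0\le i\le K+1$ and some $1\le\omega\le1/\tau$. Fix $1\le k\le K$. By (A.4), Taylor's theorem, and (A.6) applied to $u^{(k)}$,

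$$
E_1[u(S)\psi(S)]=(E_1-E_0)[D\,u(S)]=\sum_{j=1}^k\frac{(E_1-E_0)[u^{(j-1)}(X)D^j]}{(j-1)!}+O(e\omega^k\tau^{k+1}).
$$

The function $u^{(j-1)}$ has size $(e\omega^{j-1},\omega)$. Hence (A.8) and (A.10) yield

$$
|E_1[u(S)\psi(S)]|\lesssim e\big\{\epsilon\,\omega^{k-1}(\omega+\Omega)^{1/2}+\omega^k\tau^{k+1}+\tau^s\big\}.
\tag{A.11}
$$

The term $\tau^s$ carries no power of $\omega$ because it arises only for $j=1$.

**Step 6. Conclusion.**

Let $\zeta=\epsilon^{2s/(2s+1)}+\tau^s+\tau^{K+1}$. We first find $\tilde\psi$, bounded in $C^m(J)$, with $\|\tilde\psi-\psi\|_2\lesssim\zeta$.

If $r\le s$, take $\tilde\psi=\psi$. If $r>s$, note that

$$
\pi_1(\Phi^{-1}(t))-\pi_0(t)=\sum_z z\gamma_z(t).
$$

The right side is uniformly small, since $\gamma$ is Lipschitz and small in $L^2$. Hence $\tilde\psi(t)=t-\pi_1^{-1}(\pi_0(t))$ is well defined on $J$ and bounded in $C^r$. It satisfies $|\tilde\psi-\psi|\lesssim|\gamma|$. In this case $\underline m=s$, so (A.9) gives $\Gamma\lesssim\zeta$.

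Let $u$ be the approximation of $\tilde\psi$ from Lemma B.3. Then

$$
\|u-\psi\|_{L^2(J)}\lesssim\omega^{-m}+\zeta,\qquad e\lesssim\|\psi\|_2+\omega^{-m}+\zeta.
$$

Write $E_1\psi^2=E_1[u\psi]+E_1[(\psi-u)\psi]$, with all functions evaluated at $S$, and apply (A.11). This gives

$$
\|\psi\|_2\lesssim\zeta+\omega^{-m}+\epsilon\,\omega^{k-1}(\omega+\Omega)^{1/2}+\omega^k\tau^{k+1}.
$$

Choose

$$
\omega=\epsilon^{-\frac2{2m+2k-1}}\wedge\tau^{-\frac{k+1}{m+k}}.
$$

For small $\tau$, this lies in $[2/c_0,1/\tau]$. Also $\Omega\le\epsilon^{-2/(2m+2k-1)}$, because $k\le m$. We obtain

$$
\|\psi\|_2\lesssim\epsilon^{\frac{2s}{2s+1}}+\tau^s+\epsilon^{\frac{2m}{2m+2k-1}}+\tau^{\frac{m(k+1)}{m+k}}.
$$

Both exponents of $\tau$ are at least $2s/(s+1)$, and $\frac23\cdot\frac{2s}{s+1}\ge\frac{2s}{2s+1}$. So $\tau$ may be replaced by $\sigma$. Squaring and minimizing over $k$ completes the proof. ■

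### A.3 Proof of Theorem 5.1

Let $F\in\mathcal F(\sigma)$, and let $\sigma_+$ be the smallest element of $\Sigma_n$ that is at least $\sigma$. Then $\sigma_+\le\max\{2\sigma,1/n\}$. Every exponent of $\sigma$ in (1.1) is at least 2, so $R(n,\sigma_+)\lesssim R(n,\sigma)$.

By Lemma B.2, with probability $1-O(1/n)$ the true law satisfies (5.1) at $\sigma_+$. On that event $\hat\sigma\le\sigma_+$. Both $F$ and $\hat F$ then belong to $\mathcal F(\sigma_+)$, and

$$
d_{\Omega_n}(F,\hat F)\le\epsilon:=2t_n(\sigma_+).
$$

For large $n$, we have $\epsilon\le n^{-1/3}$ and $\Omega_n\le\epsilon^{-1/(2m)}$. Theorem 4.2 bounds the loss by a multiple of $R(\epsilon^{-2},\sigma_+)$.

If $\sigma_+\le1/\log n$, then $\epsilon^{-2}\asymp n$. Otherwise, every power of $\epsilon$ in the bound is $O(\sigma_+^{2s})$. In both cases the loss is $O(R(n,\sigma))$. Off the event the loss is at most $4L^2$, which contributes $O(1/n)$ to the risk. ■

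### A.4 Proof of Theorem 5.2

**Upper bound.** We first show that, for $F_0,F_1\in\mathcal F^+(\sigma)$ with $d_1(F_0,F_1)\le\epsilon$,

$$
|\theta(F_1)-\theta(F_0)|\lesssim\epsilon+\sigma^{K+1}.
\tag{A.12}
$$

We may assume that $\epsilon$ and $\sigma$ are small, and use the notation of Section A.2 with $\Omega=1$. Let $f_1$ be the latent density under $F_1$, and set $u=wh_0'/f_1$. This function is compactly supported in $(0,1)$ and bounded in $C^{K+1}$. Since $h_1=h_0\circ\Phi$,

$$
\theta(F_1)-\theta(F_0)=E_1[u(X^*)(S-X^*)]+O(\|\psi\|_2^2)=E_1[u(S)\psi(S)]+O(\|\psi\|_2^2).
$$

By (A.11) with $\omega=1$ and $k=K$, the first term is $O(\epsilon+\tau^{K+1})=O(\epsilon+\sigma^{K+1})$. Theorem 4.2, with $k=K$ and $m\ge K$, gives the same bound for $\|\psi\|_2^2$. This proves (A.12).

For the true law $F$, let $T=d_1(\mathbb P_n,F)+\sigma^{K+1}+1/n$. The definition of the estimator gives $d_1(\tilde F,F)\le2T$ and $\max\{\tilde\sigma,\sigma\}^{K+1}\le T$. So $|\theta(\tilde F)-\theta(F)|\lesssim T$. By Lemma B.2, $ET^2\lesssim n^{-1}+\sigma^{2K+2}$.

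**Lower bound.** In the design of Step 1 of Section A.1, compare the Bernoulli means $p$ and $p+cn^{-1/2}w$. The sample laws have bounded divergence, and the functionals differ by a multiple of $n^{-1/2}$. This gives the term $n^{-1}$.

For the other term, it suffices to consider small $\sigma$, because the classes are nested. Use (A.1) with $j=K$, and compare $a=0$ with $a=c\,w^{(K)}$. Both laws belong to $\mathcal F^+(\sigma)$, and they are observationally equivalent by Step 5 of Section A.1. By (A.2) and (A.3), their structural functions differ by

$$
-\tfrac13c(K+1)\delta^{K+1}w^{(2K)}+O(\sigma^{K+2}).
$$

Since $|\int w\,w^{(2K)}|=\int(w^{(K)})^2>0$, their functionals differ by an amount of order $\sigma^{K+1}$. ■

## Appendix B Technical Lemmas

**Lemma B.1.** *Let $u$ be Lipschitz with compact support, and let $W\ge\Omega\ge1$. For every finite signed measure $\nu$,*

$$
\Big|\int u\,d\nu\Big|\lesssim\|\nu\|_{(\Omega)}\big(W^{1/2}\|u\|_2+W^{-1/2}\|u'\|_2\big).
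$$

*Proof.* If $v$ is constant on the cells of $\mathcal D_l$ and $2^l\ge\Omega$, the Cauchy–Schwarz inequality gives $|\int v\,d\nu|\le2^{l/2}\|v\|_2\|\nu\|_{(\Omega)}$.

Let $u_l$ be obtained by averaging $u$ over the cells of $\mathcal D_l$. Then $u_l\to u$ uniformly and $\|u_l\|_2\le\|u\|_2$. Poincaré's inequality gives $\|u_{l+1}-u_l\|_2\le2^{-l}\|u'\|_2$. Choose $l_0$ with $W\le2^{l_0}<2W$, and apply the first bound to each term of $u=u_{l_0}+\sum_{l\ge l_0}(u_{l+1}-u_l)$. ■

**Lemma B.2.** *For $F\in\mathcal F(\sigma)$, we have $E_F\,d_1(\mathbb P_n,F)^2\lesssim1/n$. Moreover, there is a constant $C_*$, depending only on $L$, such that for $n\ge3$,*

$$
P_F\Big(d_{\Omega_n}(\mathbb P_n,F)>C_*\sqrt{(1+\sigma\log n)/n}\Big)\lesssim1/n.
$$

*Proof.* Let $(V_i,X_i)$ be independent copies of a pair $(V,X)$ with $EV^2<\infty$. Put $\nu_n=n^{-1}\sum_iV_i\delta_{X_i}$ and $\nu=E\nu_n$, where $\delta_x$ is a point mass. We show that

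$$
E\|\nu_n-\nu\|_{(1)}^2\le16\,EV^2/n.
\tag{B.1}
$$

Introduce independent random signs $\xi_i$, and write $i\sim_lj$ if $X_i$ and $X_j$ lie in the same cell of $\mathcal D_l$. By symmetrization, the left side of (B.1) is at most

$$
\frac4{n^2}E\Big[\sum_iV_i^2+\sup_lQ_l\Big],\qquad Q_l=\sum_{i\ne j,\ i\sim_lj}\xi_i\xi_jV_iV_j.
$$

Condition on the data. Let $\mathcal G_l$ be generated by the products $\xi_i\xi_j$ with $i\sim_lj$. These $\sigma$-fields decrease with $l$. Reversing all signs in one cell leaves those products unchanged, so

$$
Q_l=E[Q\mid\mathcal G_l],\qquad Q=\sum_{i\ne j}\xi_i\xi_jV_iV_j.
$$

Doob's inequality gives $E\sup_lQ_l^2\le4EQ^2\le8(\sum_iV_i^2)^2$, conditionally on the data. Since $1+\sqrt8\le4$, (B.1) follows. Taking $V=Y^a1\{Z=z\}$ proves the first claim.

For the second claim, replace this $V$ by $V1\{|V|\le B\}$, where $B=2L\log n$. By Assumption 2.2(i), this changes the sample with probability at most $2/n$. It changes $\nu$ by $O(1/n)$ in total variation.

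The variable $T=\|\nu_n-\nu\|_{(\Omega_n)}$ is the supremum of the empirical process over a countable class of functions

$$
V\sum_{I\in\mathcal D_l}c_I1\{X\in I\},\qquad\sum_Ic_I^2\le1,\quad2^l\ge\Omega_n.
$$

These functions are bounded by $B$. By Chebyshev's inequality given $X^*$,

$$
P(X\in I)\le L\int\Big(1\wedge\frac{\sigma^2}{\operatorname{dist}(x,I)^2}\Big)dx\le L(|I|+4\sigma).
$$

Their variances are therefore at most some $v\lesssim1/\log n+\sigma$.

For a countable class with these bounds, the inequality of Bousquet (2002) implies that, with probability at least $1-e^{-x}$,

$$
T\le2ET+\sqrt{2vx/n}+CBx/n,
$$

where $C$ is universal. Take $x=\log n$, use (B.1), and apply a union bound over the $2K$ pairs $(z,a)$. ■

**Lemma B.3.** *Let $J$ be an interval with length in $[1/2,2]$, and let $\|v\|_{C^k(J)}\lesssim1$ for some $1\le k\le m$. For every $\omega\ge2$, there is a smooth function $u$, supported within distance $1/\omega$ of $J$, such that*

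$$
\sup_J|u-v|\lesssim\omega^{-k},\qquad\|u^{(i)}\|_{L^2(\mathbb R)}\lesssim\omega^i\big(\|v\|_{L^2(J)}+\omega^{-k}\big)\quad(0\le i\le K+1).
$$

*Proof.* Divide $J$ into equal cells $J_l$ of length between $1/(2\omega)$ and $1/\omega$. Let $T_l$ be the Taylor polynomial of $v$ of degree $k-1$ at the midpoint of $J_l$. Take smooth functions $\chi_l$, supported on the concentric intervals $2J_l$, that sum to one on $J$ and satisfy $|\chi_l^{(i)}|\lesssim\omega^i$. Set $u=\sum_l\chi_lT_l$.

Taylor's theorem gives the first bound. Equivalence of norms on polynomials of bounded degree, after rescaling, gives

$$
\|T_l^{(i)}\|_{L^2(2J_l)}\lesssim\omega^i\|T_l\|_{L^2(J_l)}\lesssim\omega^i\big(\|v\|_{L^2(J_l)}+\omega^{-k-1/2}\big).
$$

The second bound follows from the product rule and the bounded overlap of the intervals $2J_l$. ■
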